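\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ave}[1]{\left\langle#1\right\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Imax}{I_\mathrm{max}}
\newcommand{\Dmax}{D_\mathrm{max}}

\begin{document}
\title{A direct proof of variance reduction in a kinetic traffic model with driver-assist vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two risk mitigation theorems of Tosin and Zanella for the space homogeneous Fokker-Planck model of traffic with driver-assist vehicles. Both follow from the balance of mean speed and speed variance, because the target of the control drops out of the variance equation. For the binary variance control, with affine interactions and a diffusion coefficient proportional to $\sqrt{v(1-v)}$, the mean speed is unaffected and the variance has an explicit expression which is non-increasing in the effective penetration rate $p^\ast$. For the desired speed control, with bounded interactions and diffusion, the variance and the deviations of mean speed and energy from their targets are $O(1/p^\ast)$ up to an exponentially decaying transient, whether or not the solution reaches an equilibrium.

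\medskip

\noindent{\bf Keywords:} Kinetic traffic models, binary control, Fokker-Planck equation, speed variance \\

\noindent{\bf Mathematics Subject Classification:} 35Q84, 35Q93, 90B20
\end{abstract}

\section{Introduction}
Kinetic theory has been used to describe road traffic since the work of Prigogine and Herman~\cite{prigogine1971}, and it is by now a standard approach to multi-agent systems~\cite{pareschi2013}. It is well suited to driver-assist technologies, which act on single vehicles but are judged by their effect on the whole stream. A feedback control is inserted in the rule by which a vehicle reacts to its leader, and the kinetic equation then shows whether the dispersion of the speeds, a common indicator of road risk, is reduced.

Binary controls of this type were studied by Albi, Herty and Pareschi~\cite{albi2015} for opinion dynamics, together with the resulting equations for the first two moments. Tosin and Zanella brought them to traffic in~\cite{tosin2018}, with two strategies: the \textit{binary variance control}, which steers a vehicle towards the speed of its leader, and the \textit{desired speed control}, which steers it towards a prescribed value. In a model without diffusion they observed that the first strategy adds nothing to the equation of the mean speed and adds a negative multiple of the variance to the equation of the energy. The comparison with the uncontrolled flow in~\cite[Section~4.1]{tosin2018} is however formal, since it identifies interaction integrals computed on two different distributions. Precise statements, which include diffusion and a partial penetration of the technology, are Theorems~3.3 and~3.4 of~\cite{tosin2019} (we use the numbering of the arXiv version). The framework was later extended to uncertain interactions~\cite{tosin2019b}, headway dynamics~\cite{piccoli2020}, multilane roads~\cite{borsche2020} and second order hydrodynamics~\cite{dimarco2022}. We are not aware of a later proof of the two theorems.

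The proofs in~\cite{tosin2019} are elementary, and both reach the variance through the energy. For the binary variance control, four moment equations are written for the controlled and the uncontrolled flow. The means are compared, the control term is discarded by its sign, a Gr\"onwall argument is applied to the difference of the energies, and the outcome is converted into an inequality for the variances. For the desired speed control, the mean is estimated in time, the energy is estimated from a stationary equation, which presupposes relaxation to an equilibrium, and the variance is estimated from these two bounds.

Here we work with the variance from the start. The speeds of two interacting vehicles are independent, so everything in the drift which depends only on the leader, including the target of the control, disappears from the variance equation. What remains of the control is an increase of the decay rate. Under the assumptions of the first theorem the variance is then given by a formula from which the conclusion can be read, with no difference of two solutions and no differential inequality. The same balance proves the second theorem, with no stationary equation. The tools are classical: centring the second moment is a standard device, and the closure of the moment equations for an affine drift and a quadratic squared diffusion coefficient is the basic property of Pearson diffusions~\cite{forman2008} and polynomial processes~\cite{cuchiero2012}. Our contribution is the shorter argument, along with the monotonicity in the penetration rate and the finite time bounds which it yields.

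Section~\ref{sect:model} recalls the model and derives the balance of mean and variance. Section~\ref{sect:risk} proves the two theorems and recovers the asymptotic variance computed in~\cite{tosin2019}. Section~\ref{sect:conclusions} collects some final comments.

\section{Homogeneous kinetic model with binary control}
\label{sect:model}
We use the model of~\cite{tosin2019}. The traffic density $\rho$ is a fixed parameter in the homogeneous setting, hence we omit it from the notation; all coefficients may depend on it.

\subsection{Controlled interactions and Fokker-Planck equation}
A vehicle with speed $v\in [0,\,1]$, whose leader has speed $w\in [0,\,1]$, takes the new speed
$$ v'=v+\frac{\nu\gamma}{\nu+\gamma^2\Theta^2}I(v,\,w)
	+\frac{\gamma^2\Theta^2}{\nu+\gamma^2\Theta^2}(V_d(w)-v)+D(v)\eta, $$
while the leader is unaffected. The interaction function $I$ and the diffusion coefficient $D\geq 0$ are bounded Borel functions, $\gamma>0$ is the strength of the interaction, $\nu>0$ is the cost of the control and $\eta$ is a centred noise with variance $\sigma^2$. The Bernoulli variable $\Theta$ equals $1$, meaning that the vehicle is equipped, with probability $p$. The target is $V_d(w)=w$ for the binary variance control and a constant $V_d(w)=v_d\in [0,\,1]$ for the desired speed control.

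The two theorems concern the quasi-invariant regime~\cite{toscani2006}, in which $\gamma\to 0^+$, $\nu/\gamma\to\kappa>0$ and $\sigma^2/\gamma\to\lambda>0$. Denoting by $\ave{\cdot}$ the average over $\Theta$ and $\eta$, in this regime
$$ \frac{\ave{v'-v}}{\gamma}\to b(v,\,w):=I(v,\,w)+p^\ast(V_d(w)-v), \qquad
	\frac{\ave{(v'-v)^2}}{\gamma}\to\lambda D^2(v), $$
where $p^\ast:=p/\kappa$ is the \textit{effective penetration rate}. The corresponding model for the speed distribution $f=f(\tau,\,v)$ is the Fokker-Planck equation
$$ \partial_\tau f=\frac{\lambda}{2}\partial_v^2\left(D^2(v)f\right)
	-\partial_v\left(f\int_0^1b(v,\,w)f(\tau,\,w)\,dw\right), $$
with $D^2f$ and the flux vanishing at $v=0,\,1$. The uncontrolled model is the case $p^\ast=0$. If $X$, $Y$ are \textit{independent} random variables with law $f(\tau,\,\cdot)$, the weak form of the equation is
\begin{equation}
	\frac{d}{d\tau}\E[\varphi(X)]=\E[\varphi'(X)b(X,\,Y)]+\frac{\lambda}{2}\E[\varphi''(X)D^2(X)].
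	\label{eq:weak}
\end{equation}

As in the proofs of~\cite{tosin2019}, this limit equation is our starting point. By a \textit{solution} we mean any family of probability measures on $[0,\,1]$ such that, for every polynomial $\varphi$, the function $\tau\mapsto\E[\varphi(X)]$ is locally absolutely continuous on $[0,\,+\infty)$ and satisfies~\eqref{eq:weak} for almost every $\tau$.

\subsection{Balance of mean speed and speed variance}
The mean speed, the energy and the speed variance of a solution are
$$ V(\tau):=\E[X], \qquad E(\tau):=\E[X^2], \qquad S(\tau):=E(\tau)-V^2(\tau). $$
Since $\frac{dS}{d\tau}=\frac{dE}{d\tau}-2V\frac{dV}{d\tau}$, equation~\eqref{eq:weak} with $\varphi(v)=v,\,v^2$ gives
\begin{equation}
	\frac{dV}{d\tau}=\E[b(X,\,Y)], \qquad
	\frac{dS}{d\tau}=2\Cov(X,\,b(X,\,Y))+\lambda\E[D^2(X)],
	\label{eq:balance}
\end{equation}
where $\Cov(X,\,Z)=\E[(X-V)Z]$. In this covariance a term $cX$ of $b(X,\,Y)$ contributes $cS$, whereas, by independence, a constant or a function of $Y$ alone contributes nothing.

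\section{Speed variance and road risk mitigation}
\label{sect:risk}
We now insert the two control strategies in~\eqref{eq:balance}.

\subsection{Binary variance control}
When $I$ is affine, aiming at the speed of the leader merely transfers an amount $p^\ast$ from the coefficient of $v$ to that of $w$. The mean speed depends on these coefficients only through their sum, and only the first of them enters the variance equation.

\begin{theorem}[Binary variance control] \label{theo:binvar}
Let $V_d(w)=w$ and
\begin{equation}
	I(v,\,w)=Av+Bw+C, \qquad D(v)=a\sqrt{v(1-v)},
	\label{eq:affine}
\end{equation}
with $A,\,B,\,C\in\R$ and $a\geq 0$. Consider solutions to~\eqref{eq:weak}, for various $p^\ast\geq 0$, with the same initial mean speed and energy. Then, for every $\tau>0$, the mean speed $V(\tau)$ does not depend on $p^\ast$, and the variance is the non-increasing function of $p^\ast$ given by
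\begin{equation}
	S(\tau)=e^{-k\tau}S(0)+\lambda a^2\int_0^\tau e^{-k(\tau-s)}V(s)(1-V(s))\,ds,
		\qquad k:=2p^\ast-2A+\lambda a^2.
	\label{eq:S}
\end{equation}
In particular, at all times the controlled flow has the same mean speed as the uncontrolled one and no larger variance.
\end{theorem}
\begin{proof}
We have $b(X,\,Y)=(A-p^\ast)X+(B+p^\ast)Y+C$ and $\E[X(1-X)]=V(1-V)-S$, so that~\eqref{eq:balance} reads
$$ \frac{dV}{d\tau}=(A+B)V+C, \qquad \frac{dS}{d\tau}=-kS+\lambda a^2V(1-V). $$
The first equation determines $V$ and does not contain $p^\ast$. The second one integrates to~\eqref{eq:S}, where $S(0)$ and $V(1-V)$ are non-negative and independent of $p^\ast$, while the exponentials are non-increasing in $p^\ast$.
\end{proof}

The last assertion is~\cite[Theorem~3.3]{tosin2019}, under the same assumptions. No sign condition on $A$, $B$, $C$ or $k$ has been used.

\begin{remark}
Formula~\eqref{eq:S} also shows that the variance is strictly decreasing in $p^\ast$ at every $\tau>0$ if $S(0)>0$, or if $a>0$ and $0<V(0)<1$.
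\end{remark}

\subsection{Desired speed control}
With a constant target the control damps both equations in~\eqref{eq:balance}, and interactions and diffusion may be treated as bounded sources.

\begin{theorem}[Desired speed control] \label{theo:vd}
Let $V_d(w)=v_d\in [0,\,1]$, $p^\ast>0$, $\abs{I}\leq\Imax$ and $D\leq\Dmax$. Then every solution to~\eqref{eq:weak} satisfies, for all $\tau\geq 0$,
\begin{equation}
	\abs{V(\tau)-v_d}\leq e^{-p^\ast\tau}+\frac{\Imax}{p^\ast}, \qquad
	S(\tau)\leq e^{-2p^\ast\tau}+\frac{2\Imax+\lambda\Dmax^2}{2p^\ast},
	\label{eq:bounds}
\end{equation}
and $\abs{E(\tau)-v_d^2}\leq S(\tau)+2\abs{V(\tau)-v_d}$. In particular, with $K:=3\Imax+\frac{\lambda}{2}\Dmax^2$, every limit point $(V_\infty,\,E_\infty)$ of $(V(\tau),\,E(\tau))$ as $\tau\to+\infty$ satisfies
\begin{equation}
	\abs{V_\infty-v_d}\leq\frac{K}{p^\ast}, \qquad
	\abs{E_\infty-v_d^2}\leq\frac{K}{p^\ast}, \qquad
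	E_\infty-V_\infty^2\leq\frac{K}{p^\ast}.
	\label{eq:bounds.inf}
\end{equation}
\end{theorem}
\begin{proof}
Now $b(X,\,Y)=I(X,\,Y)-p^\ast(X-v_d)$. Since $\abs{X-V}\leq 1$, from~\eqref{eq:balance} we get
$$ \abs{\frac{d}{d\tau}(V-v_d)+p^\ast(V-v_d)}\leq\Imax, \qquad
	\abs{\frac{dS}{d\tau}+2p^\ast S}\leq 2\Imax+\lambda\Dmax^2. $$
If $\abs{y'+cy}\leq M$ with $c>0$ and $\abs{y(0)}\leq 1$, integrating $(e^{c\tau}y)'$ gives $\abs{y(\tau)}\leq e^{-c\tau}+M/c$. This proves~\eqref{eq:bounds}. The bound on the energy follows from $E-v_d^2=S+(V+v_d)(V-v_d)$, and~\eqref{eq:bounds.inf} by letting $\tau\to+\infty$.
\end{proof}

The estimates~\eqref{eq:bounds.inf} are those of~\cite[Theorem~3.4]{tosin2019}, where $V_\infty$, $E_\infty$ denote the limits of $V$, $E$, whose existence is taken for granted.

\begin{remark}
We use limit points because boundedness of the coefficients does not ensure that the limits exist. For a given $p^\ast$, let $D=0$ and choose the bounded function $I$ in such a way that
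$$ b(v,\,w)=
	\begin{cases}
		2\left(w-\frac{3}{4}\right) & \text{if } v<\frac{1}{2}<w \\[1mm]
		2\left(\frac{1}{4}-w\right) & \text{if } w<\frac{1}{2}<v \\[1mm]
		0 & \text{otherwise}.
	\end{cases} $$
The points $x(\tau):=\frac{1}{4}+\frac{1}{8}\sin\tau$ and $y(\tau):=\frac{3}{4}+\frac{1}{8}\cos\tau$ satisfy $x'=\frac{1}{2}b(x,\,y)$, $y'=\frac{1}{2}b(y,\,x)$ and $b(x,\,x)=b(y,\,y)=0$. Hence $\frac{1}{2}(\delta_{x(\tau)}+\delta_{y(\tau)})$ solves~\eqref{eq:weak}, and its mean speed $\frac{1}{2}+\frac{1}{16}(\sin\tau+\cos\tau)$ does not converge.
\end{remark}

\subsection{Asymptotic speed variance}
The target $V_d(Y)$ never contributes to the covariance in~\eqref{eq:balance}. Therefore, under~\eqref{eq:affine}, formula~\eqref{eq:S} holds for both strategies, each with its own mean speed. Consider in particular the interaction function of~\cite{tosin2019},
$$ I(v,\,w)=P(1-v)+(1-P)(Pw-v), $$
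where $P\in [0,\,1]$ is the probability of accelerating. Then $A=-1$, so that $k>0$, and
$$ \frac{dV}{d\tau}=P-(1-P+P^2)V+p^\ast\left(\E[V_d(Y)]-V\right). $$
For the binary variance control and the desired speed control, respectively, $V$ converges to
$$ V_\infty=\frac{P}{1-P+P^2}, \qquad V_\infty=\frac{P+p^\ast v_d}{1-P+P^2+p^\ast}. $$
In both cases, by dominated convergence in the variable $\tau-s$, formula~\eqref{eq:S} gives
$$ \lim_{\tau\to+\infty}S(\tau)=\frac{\lambda a^2}{2+\lambda a^2+2p^\ast}V_\infty(1-V_\infty). $$
This is the value obtained in~\cite[Section~3.2]{tosin2019} by solving the stationary Fokker-Planck equation and taking the variance of the resulting beta distribution.

\section{Summary and conclusions}
\label{sect:conclusions}
We have derived both risk mitigation theorems of~\cite{tosin2019} from the balance~\eqref{eq:balance}, using only the weak form of the homogeneous Fokker-Planck equation and the integration of scalar linear equations. The two strategies enter the variance equation in the same way, through the term $-2p^\ast S$, and differ in the equation of the mean speed. Under~\eqref{eq:affine} the mean speed determines the source $\lambda a^2V(1-V)$ of the variance. The binary variance control leaves this source unchanged and so cannot increase the variance. The desired speed control may enlarge it by moving the mean speed towards $\frac{1}{2}$, which accounts for the observation in~\cite{tosin2019} that this strategy does not always improve on the uncontrolled flow.

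\end{document}
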